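# How Many Folds to Log? Nonlinear Surrogate Bridges from the Fold Means of Many Weak Experiments

Claude

*Autonomous unpublished manuscript*

**Summary.** Bibaut, Kallus, Ejdemyr and Zhao learn a bridge from short-term surrogates to a long-term outcome by minimizing a cross-fold risk. For a linear bridge, a platform need only log the means of two or more folds per experimental cell. We ask which nonlinear bridges can be learned from such logs. For polynomials of degree $r\ge2$, and $K$ cells with $L$ folds of $k$ units, we determine the minimax excess risk up to constants. With several surrogates, it is of order one if $L\le 2r-2$, has a floor of order $1/k$ if $L=2r-1$, and is of order $\min\{1,k^{r-2}/\sqrt K\}$ if $L\ge2r$. Below $2r$ folds, the logs can leave the sign of a new treatment's effect undetermined even when an exact bridge exists. Unequal folds are exponentially more economical. An explicit estimator attains the same rate with $2\lceil\log_2(r+1)\rceil$ folds, and this number is optimal up to a factor $O(\log\log r)$. For $\beta$-Hölder bridges and large folds, the optimal rate is $(\log k/\log K)^{2\beta}$.

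## 1 Long-Term Causal Inference from Logged Aggregates

Past experiments can tell us how to read the short-term results of a new one. Let $A$ be a unit's test cell, $S$ its short-term metrics and $Y$ its long-term outcome. Bibaut et al. (2023) give conditions under which a solution $h$ of $E[Y-h(S)\mid A]=0$, called a bridge function, turns effects on $S$ into effects on $Y$. Since two-stage least squares (2SLS) is biased when cells are numerous and of bounded size (Peysakhovich and Eckles, 2018), they estimate $h$ from products of moments across folds.

For linear $h$, their estimator is an $L$-fold version of JIVE (Angrist et al., 1999), and they stress that it uses only fold means of $S$ and $Y$. For nonlinear $h$, it uses fold means of $h(S)$, which are unavailable if the function class is chosen after the logs are written. We study what the fold means of $S$ and $Y$ alone can deliver.

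### 1.1 What a Fold Mean Hides

Let $T$ be the sum of a scalar metric over a fold of $k$ units. Within a cell,
$$E[S^2]=\frac1kE[T^2]-\frac{k-1}{k^2}E[T]^2 .$$
More generally, the unit-level mean of a degree-$r$ polynomial has degree $r$ in the law of $T$. The cross-fold risk squares this mean, which suggests that $2r$ folds are needed to estimate it without bias.

This count leaves open whether the bias matters for large folds, whether the existence of a bridge helps, and whether folds should be equal. We answer these three questions.

### 1.2 Aggregates, Many Experiments, and Earlier Guarantees

The nonparametric successors of the cross-fold method (Bibaut, Kallus and Lal, 2024; van der Laan et al., 2025) evaluate $h$ on individual units. Bibaut, Chou, Ejdemyr and Kallus (2024) use aggregates to fit a linear index. When $h$ is nonlinear and effects are small, its coefficients approximate a weighted average gradient of $h$. We know of no earlier fold thresholds or minimax rates for nonlinear bridges learned from fold means.

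Linton and Whang (2002) and Delaigle and Zhou (2015) study regression with aggregated covariates. There, many aggregates inform common underlying distributions. Here each cell has its own arbitrary distribution and yields only $L$ aggregates. In that respect our problem is closer to identifying mixtures from grouped observations (Vandermeulen and Scott, 2019).

Several of our tools are classical. The degree count above goes back to Halmos (1946). Our estimators build on polykays (Tukey, 1956) and the generalized jackknife (Schucany et al., 1971). Our lower bounds use moment matching by Gaussian quadrature, and known algebraic facts about multisymmetric and weighted power sums (Domokos, 2007; Rydh, 2007; Brookner et al., 2014).

## 2 Polynomial Bridges from Equal Folds

Write $Z=(S,Y)\in\mathbb R^{d+1}$, and $Pf$ for the mean of $f$ under $P$. We treat cells as draws from a population $G$ of experiments.

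**Assumption 1 (Many experiments).** The cell laws $P_1,\dots,P_K$ are i.i.d. from $G$. Given these laws, units are independent and those in cell $a$ have law $P_a$. For $G$-almost every $P$, we have $|Y|\le1$ and $Pe^{\|S\|_\infty}\le3$.

**Assumption 2 (Logs).** Each cell is split into $L$ folds of fixed sizes $k_1,\dots,k_L\ge2$, which we call the design. We observe only the fold means of $Z$, or equivalently the fold sums $T_1,\dots,T_L$.

Up to a factor of two and an additive constant, the cross-fold risk is
$$R_G(h)=\int(PY-Ph)^2\,dG(P).$$
It is the mean squared error of predicting a fresh cell's long-term mean by its mean of $h(S)$. Bridges are the functions with $R_G(h)=0$.

**Definition 1.** Let $\mathcal H_r$ be the polynomials on $\mathbb R^d$ of degree at most $r$ whose coefficient vector has Euclidean norm at most one. Let
$$\mathfrak M=\inf_{\widehat h}\sup_G E\Big[R_G(\widehat h)-\min_{\mathcal H_r}R_G\Big],$$
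where $\widehat h\in\mathcal H_r$ is computed from the logs. Define $\mathfrak M^\circ$ in the same way, restricting $G$ to have a bridge in $\mathcal H_r$.

The excess risk in $\mathfrak M$ is the criterion of the consistency theorem of Bibaut et al. (2023), which likewise does not assume a bridge. Given two individual records per cell, it would be $O(K^{-1/2})$ for every fixed $r$. Throughout, $r\ge2$, and constants in $\lesssim$ and $\asymp$ depend only on $r,d,L$ unless stated otherwise.

### 2.1 The minimax rate

**Theorem 1 (Equal folds).** Suppose all folds have size $k$. Let $L_0=2r-1$ if $d\ge2$, and $L_0=r$ if $d=1$. For all $K\ge1$ and $k\ge2$,
$$\mathfrak M\asymp\min\Big\{1,\ b+\frac{k^{r-2}}{\sqrt K}\Big\},\qquad
b=\begin{cases}1,&L<L_0,\\ 1/k,&L_0\le L<2r,\\ 0,&L\ge2r.\end{cases}$$

The last two regimes extend the contrast between 2SLS and JIVE to higher degrees. In the first regime, neither more experiments nor larger ones help. Once there are enough folds, quadratic bridges carry no penalty in $k$, and each further degree multiplies the required number of experiments by $k^2$.

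For example, Bibaut et al. simulate five surrogates and five folds. That design is in the consistent regime for quadratics, the $1/k$ regime for cubics, and the order-one regime for quartics.

### 2.2 A surrogate paradox caused by aggregation

A bridge imposes many moment restrictions, and one might hope to learn it from those that need few folds. With several surrogates, this does not lower the threshold.

**Theorem 2 (Exact bridges).** Suppose $d\ge2$ and all folds have size $k$.

(a) If $L\ge2r$, then $\mathfrak M^\circ\asymp\min\{1,k^{r-2}/\sqrt K\}$.

(b) If $L<2r$, then $\inf_K\mathfrak M^\circ>0$. Moreover, there are two causal models, each with a bridge in $\mathcal H_r$, and a new two-arm experiment with the following property. The historical logs and the new experiment's unit-level surrogates have the same law in both models. The new treatment's long-term effect is positive in one model and negative in the other.

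In each of these models the bridge is valid for the new treatment, and it is the only solution of the historical moment restriction of degree at most $r$. Unit-level historical data would therefore resolve the sign.

## 3 Unequal Folds for Learning High-Degree Bridges

Folds can be merged after logging. Merging $L$ equal folds produces only $L$ group sizes, while unequal folds can produce $2^L-1$. This lets us interpolate in the group size and evaluate at size one.

### 3.1 Estimator derivation

Let $q=\lceil\log_2(r+1)\rceil$. The *doubling design* splits each cell into two halves, and each half into folds of sizes $k,2k,\dots,2^{q-1}k$.

Within a half, let $\bar S$ and $\bar Y$ be the overall means. For $1\le j\le r$, let $\bar S_{(j)}$ be the mean over the $jk$ units in the folds selected by the binary digits of $j$. Define
$$\widehat U(h)=\sum_{j=0}^r\omega_j\,h\big(\bar S+jk(\bar S_{(j)}-\bar S)\big),\qquad
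\omega_j=\prod_{0\le i\le r,\ i\ne j}\frac{1/k-i}{j-i},$$
where the term $j=0$ is $\omega_0h(\bar S)$. Indexing halves by 1 and 2, set
$$\widehat R(h)=\frac1K\sum_{a=1}^K\big(\bar Y_{a,1}-\widehat U_{a,1}(h)\big)\big(\bar Y_{a,2}-\widehat U_{a,2}(h)\big).\tag{1}$$
The construction also makes sense for $r=1$, where it gives the two-fold JIVE criterion.

### 3.2 The number of folds

**Theorem 3 (Unequal folds).**

(a) Under the doubling design, $E\widehat R(h)=R_G(h)$ for every polynomial $h$ of degree at most $r$. A minimizer of $\widehat R$ over $\mathcal H_r$ attains the minimax rate, which is $\mathfrak M\asymp\min\{1,k^{r-2}/\sqrt K\}$.

(b) For every design with $(L+1)!\le r$, we have $\inf_K\mathfrak M>0$.

Hence the least number of folds $L^*(r)$ for which some design has $\mathfrak M\to0$ satisfies
$$(1-o(1))\frac{\log r}{\log\log r}\le L^*(r)\le2\lceil\log_2(r+1)\rceil .$$

Cubics need six equal folds, but four folds in proportions $1:1:2:2$ suffice. Degree seven needs fourteen equal folds, but six unequal ones suffice. The doubling design stores $O(d\log r)$ numbers per cell, whereas there are $\binom{d+r}{r}$ monomials that one could otherwise log.

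## 4 Nonparametric Bridges

Letting the degree grow shows how much nonparametric learning survives aggregation.

**Theorem 4 (Hölder bridges).** Let $d\ge2$, $\beta>0$ and $\max\{2,2\log K\}\le k\le K$. Consider populations with $S\in[-1,1]^d$ and a bridge in the unit ball of $C^\beta([-1,1]^d)$. Then
$$\inf_{\text{design}}\ \inf_{\widehat h}\ \sup_G E R_G(\widehat h)\asymp\Big(\frac{\log k}{\log K}\Big)^{2\beta}.$$
Here designs have at most $K$ folds, each with at least $k$ units, and $\widehat h$ may be any bounded function computed from the logs. Constants depend only on $d$ and $\beta$. A doubling design with $O(1+\log(\log K/\log k))$ folds attains the rate.

**Scope.** We do not close the $\log\log r$ gap in Theorem 3, or determine how the floor in Theorem 2(b) depends on $k$. Our non-vanishing lower bounds use count-valued surrogates with exponential moments, and we do not claim them for bounded surrogates. They also use fixed fold sizes. Independent random fold labels occasionally produce folds with one unit, which Assumption 2 excludes.

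## A Proof of the equal-fold upper bound (Theorem 1)

Let $\kappa_\gamma$ be the joint cumulant of $Z$ under $P$ with multi-index $\gamma\neq0$, and call $|\gamma|$ its order. For a multiset $\lambda$ of such indices, let $\kappa_\lambda=\prod_{\gamma\in\lambda}\kappa_\gamma$. Write $\ell(\lambda)$ for its number of parts and $W=\sum_{\gamma\in\lambda}|\gamma|$ for its weight.

**Lemma 5 (Products of cumulants).** Suppose the folds have size $k$ and every part of $\lambda$ has order at most $L$. Suppose also that either $W\le L+1$ or $\lambda$ involves only one coordinate of $Z$. Then some function $\widehat\kappa_\lambda$ of one cell's log satisfies
$$|E_P\widehat\kappa_\lambda-\kappa_\lambda|\lesssim\frac{\mathbf 1\{W>L\}}k,\qquad
\|\widehat\kappa_\lambda\|_{2}\lesssim k^{\sum_{\gamma\in\lambda}(|\gamma|-2)_+/2},$$
uniformly over the laws $P$ of Assumption 1. Constants depend only on $\lambda,d,L$.

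*Proof.* Let $p_\gamma=\sum_{v=1}^Lt_v^\gamma$ and $p_\mu=\prod_{\gamma\in\mu}p_\gamma$. As formal series,
$$E_P\exp\Big(\sum_v\langle t_v,T_v\rangle\Big)=\exp\Big(k\sum_\gamma\frac{\kappa_\gamma p_\gamma}{\gamma!}\Big)=\sum_\mu\frac{k^{\ell(\mu)}\kappa_\mu p_\mu}{z_\mu},\tag{2}$$
where the $z_\mu$ are positive combinatorial constants. We use the classical fact that the $p_\gamma$ with $1\le|\gamma|\le L$ generate the real polynomials symmetric in the vectors $t_1,\dots,t_L$ (see Rydh, 2007).

*A basis.* Let $\delta=\sum_{\gamma\in\lambda}\gamma$. The $p_\mu$ of multidegree $\delta$ whose parts have order at most $L$ span the symmetric polynomials of that multidegree. We claim they form a basis. With one coordinate, this is the algebraic independence of $p_1,\dots,p_L$.

Otherwise, orbit sums of monomials show that the dimension is the number of multisets summing to $\delta$ with at most $L$ parts. If $W\le L$, neither restriction excludes any multiset. If $W=L+1$, each excludes exactly one. The counts agree, which proves the claim.

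*Bias.* Let $\Lambda$ take a series, extract its component of multidegree $\delta$, symmetrize it, and return $z_\lambda$ times the coefficient of $p_\lambda$ in this basis. Put
$$V=\Lambda\exp\Big(\sum_v\langle t_v,T_v\rangle\Big),\qquad\widehat\kappa_\lambda=k^{-\ell(\lambda)}V.$$
Then $V$ is a symmetric homogeneous polynomial of degree $W$ in the fold sums, with coefficients independent of $k$. By (2), $E_PV$ equals $k^{\ell(\lambda)}\kappa_\lambda$ plus terms indexed by those $\mu\ne\lambda$ with $\Lambda p_\mu\ne0$.

Each such $\mu$ has a part of order greater than $L$, and $\lambda$ arises by splitting all such parts into two or more pieces. Hence $\ell(\mu)<\ell(\lambda)$, and no such $\mu$ exists if $W\le L$. This gives the bias bound.

*Size.* Let $m$ be the number of order-one parts of $\lambda$. Each $\mu$ above has at most $m$ order-one parts. Translating $Z$ changes only its first cumulants, so $E_PV(T_1+x,\dots,T_L+x)$ has degree at most $m$ in $x$.

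A symmetric polynomial in the fold sums with mean zero under all compactly supported $P$ is zero. Indeed, distinct orbit sums give distinct monomials in the moments of $T_1$. These moments, up to any fixed order, fill a set with nonempty interior as $P$ varies.

It follows that $V(T_1+x,\dots,T_L+x)$ itself has degree at most $m$ in $x$. Expand around the common mean $kPZ=O(k)$. Each fixed moment norm of $T_v-kPZ$ is $O(\sqrt k)$, so
$$\|V\|_2\lesssim k^{m+(W-m)/2}.$$
Dividing by $k^{\ell(\lambda)}$ gives the claim. ∎

*Proof of the upper bound in Theorem 1.* The risk is uniformly bounded on $\mathcal H_r$, so we may assume $L\ge L_0$. Expanding moments in cumulants gives
$$R_G(h)-R_G(0)=\sum_\lambda a_\lambda(h)\int\kappa_\lambda\,dG,$$
with finitely many terms and coefficients bounded on $\mathcal H_r$.

Each $\lambda$ is either a union of two multisets of weight at most $r$ involving only $S$, or one such multiset together with the index of $PY$. In both cases, $\sum_{\gamma\in\lambda}(|\gamma|-2)_+/2\le r-2$.

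Lemma 5 applies to every term. For $d\ge2$, we have $W\le2r\le L+1$. For $d=1$, a term either involves only $S$ or has $W\le r+1\le L+1$.

Replace each integral by the average of $\widehat\kappa_\lambda$ over cells. The expected supremum of the error over $\mathcal H_r$ is $O(b+k^{r-2}/\sqrt K)$. A minimizer has excess risk at most twice this supremum. ∎

## B Proof of the equal-fold lower bound (Theorem 1)

We use Le Cam's bound in the following form. If the excess risks under two populations sum to at least $\Delta$ at every $h$, the minimax risk is at least $\Delta(1-\mathrm{TV})/2$. Here $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ is the total variation distance between the laws of the data. Unused coordinates of $S$ are set to zero in all constructions.

**Lemma 6 (Two populations).** Let $\nu_\pm$ be populations of surrogate laws obeying Assumption 1. Suppose $2g\in\mathcal H_r$ and $|2Pg|\le1$ on their supports. Put $v_\pm=\int(Pg)^2d\nu_\pm$, and suppose $v_+\neq v_-$. Then there are populations $G_\pm$ whose excess risks sum to at least
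$$\frac{(v_+-v_-)^2}{4(v_++v_-)}$$
at every $h$. The $\chi^2$ divergence between their one-cell logs is at most that between the logs of $\nu_\pm$.

*Proof.* Let $\bar\nu$ be the average of $\nu_\pm$, and write $v_\pm=\bar v(1\pm x)$. Under $G_\pm$, with probability $1/2$ draw $P\sim\nu_\pm$ and set $Y\equiv0$. Otherwise draw $P\sim\bar\nu$ and set $Y\equiv2Pg$. The divergence claim follows from convexity.

For every $h$,
$$R_{G_+}(h)+R_{G_-}(h)=\int\big\{(Ph)^2+(2Pg-Ph)^2\big\}d\bar\nu\ge2\bar v.$$
Also $\min_{0\le t\le2}R_{G_\pm}(tg)=2\bar v(1\pm x)/(2\pm x)$. The excess risks therefore sum to at least $2\bar vx^2/(4-x^2)\ge\bar vx^2/2$. ∎

The next lemma turns an algebraic identity into two populations with identical logs. Use the first $e\in\{1,2\}$ coordinates of $S$, fix an integer $D$, and write $c(u)=\sum_{1\le|\gamma|\le D}c_\gamma u^\gamma$ for $u\in\mathbb R^e$. For $c$ in a suitable bounded open box $\mathcal C$, the formula
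$$P_c\big[(1+u)^S\big]=e^{c(u)}$$
defines a compound Poisson law obeying Assumption 1. To see this, write $c(u)$ in the basis $(1+u)^\gamma-1$ and take all coefficients small and positive.

Let $g_\alpha(s)=\prod_i\binom{s_i}{\alpha_i}$ and $M_\alpha(c)=P_cg_\alpha=[u^\alpha]e^{c(u)}$, where brackets extract a coefficient. For a polynomial $F$ in variables $X_\gamma$, let $F(\partial)$ substitute $\partial/\partial c_\gamma$ for $X_\gamma$. Then
$$\begin{aligned}F(\partial)M_\alpha&=[u^\alpha]\,F\big((u^\gamma)_\gamma\big)e^{c(u)},\\
F(\partial)M_\alpha^2&=[u^\alpha w^\alpha]\,F\big((u^\gamma+w^\gamma)_\gamma\big)e^{c(u)+c(w)}.\end{aligned}\tag{3}$$
Call $F$ a *relation* of the design if it vanishes identically under the substitution $X_\gamma=\sum_vk_vu_v^\gamma$.

**Lemma 7 (Relations give floors).** Let $F$ be a relation and $\rho$ a smooth density with compact support in $\mathcal C$. Put $\sigma=F(-\partial)\rho$. For any polynomial $g$ of degree at most $r$ and every $K$,
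$$\mathfrak M\gtrsim\frac{\big(\int\rho\,F(\partial)(P_cg)^2\,dc\big)^2}{\|\sigma\|_1^2\,\sup_{c\in\operatorname{supp}\rho}(P_cg)^2},$$
provided the numerator is nonzero. The constant depends only on $g$ and $\mathcal C$.

*Proof.* Under $P_c$, the fold sums have joint generating function $\exp(\sum_\gamma c_\gamma\sum_vk_vu_v^\gamma)$, which $F(\partial)$ annihilates. By integration by parts, its integral against $\sigma$ is zero.

The positive and negative parts of $\sigma$ thus have equal mass. After normalization, they give populations $\nu_\pm$ with identical logs, and
$$v_+-v_-=\frac2{\|\sigma\|_1}\int\rho\,F(\partial)(P_cg)^2\,dc.$$
Apply Lemma 6 to a small constant multiple of $g$. ∎

For the sampling term, give $r$ bits the density $1+\xi(-1)^{\text{sum}}$ relative to fair bits. Let $B_\xi$ be the law of their average. Then $B_\xi[\cos(\pi rS)]=\xi$. On the $r+1$ support points, this cosine agrees with a polynomial $g^\star$ of degree at most $r$.

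**Lemma 8 (Hidden parity).** Suppose all folds have at least $k$ units and $0<\eta\le1/2$. Let $\chi^2$ be the divergence of one cell's log under $\frac12(\delta_{B_\eta}+\delta_{B_{-\eta}})$ from its log under $\delta_{B_0}$. Then
$$\chi^2\lesssim\eta^4k^{4-2r}\qquad\text{and}\qquad1+\chi^2\le\exp\{4L\eta^2(k^{2-r}+4^{-k})\}.$$

*Proof.* Consider a fold of $m\geq k$ units. The likelihood ratio of its sum under $B_\xi$ versus $B_0$ is $\sum_j\binom mj\xi^j\bar\psi_{rj}$. Here $\bar\psi_i$ is the average of all parity characters of order $i$ on the $rm$ bits. These averages are orthogonal, with squared norms $1/\binom{rm}i$.

The likelihood ratios at $\xi$ and $\xi'$ therefore have inner product $1+f_m(\xi\xi')$, where
$$f_m(x)=\sum_{j=1}^ma_jx^j,\qquad a_j=\binom mj^2\Big/\binom{rm}{rj}\le\binom mj^{2-r}.$$
Consequently,
$$1+\chi^2=\tfrac12\prod_v\big(1+f_{k_v}(\eta^2)\big)+\tfrac12\prod_v\big(1+f_{k_v}(-\eta^2)\big).$$

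Since $\binom mj\ge(m/j)^{\min(j,2)}$, we have $f_m(\eta^2)\lesssim\eta^2k^{2-r}$, and the even part of $f_m$ at $\eta^2$ is $O(\eta^4k^{4-2r})$. Every nonconstant term that survives in the display contains an even part or at least two factors. This proves the first bound.

For the second, $a_j\le k^{2-r}$ when $1\le j<m$, and $a_m=1$. Hence $f_m(\eta^2)\le4\eta^2(k^{2-r}+4^{-k})$. ∎

*Proof of the lower bound in Theorem 1.* It suffices to obtain the sampling term and the floor $b$ separately.

*The sampling term.* Take $\eta^2$ to be a small constant multiple of $\min\{1,k^{r-2}/\sqrt K\}$. Apply Lemma 6 to the populations of Lemma 8 and a constant multiple of $g^\star$. The separation is of order $\eta^2$, and the $K$-cell laws are within total variation $1/2$.

*A family of relations.* For monomials $f_1,\dots,f_m$ in $u$, define
$$\Phi(f_1,\dots,f_m)=\sum_\pi\prod_{B\in\pi}\frac{(-1)^{|B|-1}(|B|-1)!}{k}X_{\gamma(B)} .$$
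Here $\pi$ ranges over set partitions of $\{1,\dots,m\}$, and $u^{\gamma(B)}=\prod_{i\in B}f_i$. By Möbius inversion, substituting $X_\gamma=k\sum_vu_v^\gamma$ gives the sum of $\prod_if_i(u_{v_i})$ over distinct folds $v_1,\dots,v_m$. So $\Phi$ is a relation whenever $m>L$. Below, $x$ and $y$ denote the coordinates of $u$.

*The floor $1/k$ for $L<2r$.* Take $e=1$, $D=2r$ and $F=k\Phi(x,\dots,x)$ with $2r$ arguments. Terms with $\ell$ factors have coefficients $O(k^{1-\ell})$. The only linear term is a multiple of $X_{2r}$.

Obtain $\rho$ from a fixed density by contracting the coordinates $c_1,\dots,c_{2r-1}$ by a factor $k^{-1/2}$ about a point $c^*\in\mathcal C$. Then
$$\|\sigma\|_1\lesssim1+\sum_{\ell=2}^{2r}k^{1-\ell+\ell/2}\lesssim1.$$
For $g=g_r-M_r(c^*)$, we have $(P_cg)^2\lesssim1/k$ on the support of $\rho$.

Since $F$ is homogeneous of weight $2r$, the operator $F(\partial)$ annihilates $M_r$ and constants. The exponential formula gives
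$$F\big((u^j+w^j)_j\big)=k(2r)!\,[t^{2r}](1+tu)^{1/k}(1+tw)^{1/k}.$$
By (3),
$$F(\partial)(P_cg)^2=k(2r)!\binom{1/k}{r}^2\asymp\frac1k\qquad(k\ge2).$$
Lemma 7 yields $\mathfrak M\gtrsim1/k$. For bounded $k$ this is also a floor of order one, so in the two remaining cases we may take $k$ large. In both, $\rho$ is fixed.

*The floor $1$ for $d=1$ and $L<r$.* Take $F=k\Phi(x,\dots,x)$ with $r$ arguments. Its coefficients are bounded, so $\|\sigma\|_1\lesssim1$. Moreover,
$$F(\partial)M_r^2=2(-1)^{r-1}(r-1)!\,M_r+O(1/k),$$
and $M_r>0$. Apply Lemma 7 with $g=g_r$.

*The floor $1$ for $d\ge2$ and $L\le2r-2$.* Take $e=2$, $D=2r$, $\alpha=(r-1,1)$ and
$$F=k^2\big\{\Phi(xy,y,x,\dots,x)-\Phi(y^2,x,\dots,x)\big\},$$
with $2r-1$ arguments in each $\Phi$. This relation has multidegree $2\alpha$. The one-block terms cancel, so its coefficients are bounded and $\|\sigma\|_1\lesssim1$. Terms with three or more factors have coefficients $O(1/k)$.

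By (3), the only quadratic monomial contributing to $F(\partial)M_\alpha^2$ is $X_\alpha^2$. It does not occur in the second $\Phi$, where $y^2$ lies in one block. In the first, it arises by grouping $xy$ with $r-2$ copies of $x$, and $y$ with the other $r-1$. Its coefficient is therefore
$$-\binom{2r-3}{r-2}(r-2)!\,(r-1)!=-(2r-3)!.$$
Hence $F(\partial)M_\alpha^2=-2(2r-3)!+O(1/k)$. Lemma 7 with $g=g_\alpha$ completes the proof. ∎

## C Proof of the exact-bridge result (Theorem 2)

**Lemma 9 (Competing bridges).** Suppose $B_\xi g=\zeta\xi$ for all $\xi$, with $0<\zeta\le1$. There are populations $G_1,G_2$ with bridges $g(s_1),g(s_2)$ such that $R_{G_1}(h)+R_{G_2}(h)\ge\zeta^2\eta^2/6$ for every function $h$. Each has one-cell divergence at most the $\chi^2$ of Lemma 8 from a common reference law.

*Proof.* Let $(\xi_1,\xi_2;y)$ denote the cell with $(S_1,S_2)\sim B_{\xi_1}\otimes B_{\xi_2}$ and $Y\equiv\zeta y$. Let $G_1$ be uniform on
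$$(\eta,\eta;\eta),\quad(-\eta,-\eta;-\eta),\quad(0,\eta;0),\quad(0,-\eta;0),$$
and obtain $G_2$ by swapping the two coordinates. The reference population replaces the last two cells by $(0,0;0)$. Convexity gives the divergence bound.

For any $h$, the mean $Ph$ has the form $b_0+b_1\xi_1+b_2\xi_2+b_3\xi_1\xi_2$. Keeping the odd part of the error in each pair of cells gives
$$R_{G_1}(h)+R_{G_2}(h)\ge\tfrac12\eta^2\{(\zeta-b_1-b_2)^2+b_1^2+b_2^2\}\ge\zeta^2\eta^2/6.\qquad∎$$

*Proof of Theorem 2.* For (a), the upper bound follows from Theorem 1. For the lower bound, apply Lemmas 8 and 9 to a constant multiple of $g^\star$, with $\eta$ as in Appendix B.

For (b), we construct laws whose fold sums depend affinely on a parameter.

*The family.* With $u=z-1$ and $|\theta|,|y|\le\eta$, let $P_{\theta,y}$ have generating function
$$\varphi(z)(1+\theta u)^{1/k}(1+yu^r),\qquad\varphi(z)=\frac9{10-z}.$$
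As $\eta\to0$, the product of the last two factors tends to one uniformly on $|z|\le20$. For small $\eta$, it therefore equals $1+\sum_{j\ge0}e_jz^j$ with $\sum_j|e_j|10^j\le1/10$. The coefficients of the full product then lie within ten percent of those of $\varphi$, and they sum to one. So $P_{\theta,y}$ is a probability law, and a product of two such laws obeys Assumption 1.

Let $Q$ be the degree-$r$ Legendre polynomial on $[-\eta,\eta]$, scaled to have leading coefficient $\binom{1/k}r\ne0$. Let $\nu$ be the Gauss quadrature distribution on its $r$ roots. Its first $2r-1$ moments are those of the uniform distribution on $[-\eta,\eta]$.

Means of polynomials of degree at most $j$ are exactly the linear combinations of the coefficients of $u^0,\dots,u^j$ in the generating function. Dividing by $\varphi$ is an invertible triangular change of these coefficients. The means therefore span $1,\theta,\dots,\theta^j$ when $j<r$, and degree $r$ adds $Q(\theta)+y$. Choose $g$ of degree $r$ with $P_{\theta,y}g=Q(\theta)+y$.

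*The two models.* A treatment sets a latent mediator $(\theta_1,\theta_2,y)$. The surrogates are proxies for it, with law $P_{\theta_1,y}\otimes P_{\theta_2,y}$. In model $i\in\{1,2\}$, the outcome is $Y=\zeta\{Q(\theta_i)+y\}$. For small $\zeta>0$, we have $|Y|\le1$, and $\zeta g(s_i)\in\mathcal H_r$ is a bridge for every treatment.

In the historical population $G_i$, the three parameters are independent. The parameter $\theta_i$ has law $\nu$, the other $\theta$ is uniform on $[-\eta,\eta]$, and $y=\pm\eta$ with equal probability.

*The logs agree.* Historically, $Y=\zeta y$ in both models. The fold sum of one coordinate has generating function $\varphi^k(1+\theta u)(1+yu^r)^k$. Given $y$, the law of a cell's log is thus a polynomial of degree at most $L\le2r-1$ in each of $\theta_1$ and $\theta_2$. Its average is the same under $G_1$ and $G_2$.

*The bridges are separated.* For $h$ of degree at most $r$,
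$$Ph=b_1\{Q(\theta_1)+y\}+b_2\{Q(\theta_2)+y\}+\psi(\theta_1,\theta_2),$$
where $\psi$ has degree less than $r$ in each variable. By orthogonality,
$$R_{G_1}(h)=(\zeta-b_1-b_2)^2\eta^2+b_2^2\,E_{G_1}Q(\theta_2)^2+E_{G_1}\psi^2,$$
and symmetrically for $G_2$. The sum of the two risks is bounded away from zero, so $\inf_K\mathfrak M^\circ>0$.

If $R_{G_1}(h)=0$, then $b_2=0$, $b_1=\zeta$ and $\psi=0$. Hence the bridge is unique among polynomials in $(s_1,s_2)$ of degree at most $r$. The same holds for $G_2$.

*The new experiment.* Let the control set $(\theta^\circ,\theta^\circ,0)$ with $Q(\theta^\circ)=0$. Let the treatment set $(\theta',\theta'',0)$ with $Q(\theta')>0>Q(\theta'')$. The surrogate laws do not depend on the model. The long-term effects are $\zeta Q(\theta')>0$ and $\zeta Q(\theta'')<0$. ∎

## D Proof of the unequal-fold result (Theorem 3)

**Lemma 10 (Interpolation in group size).** For every polynomial $h$ of degree at most $r$, we have $E_P\widehat U(h)=Ph$. This also holds for $r=1$. For $r\geq2$ and $h\in\mathcal H_r$, we have $\|\widehat U(h)\|_2\lesssim k^{r/2-1}$.

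*Proof.* Condition on the unordered surrogate values $s_1,\dots,s_m$ in the half, which fixes $\bar S$. Let $H(n)$ be the average of
$$h\Big(\bar S+\sum_{i\in I}(s_i-\bar S)\Big)$$
over subsets $I$ of size $n$. This expression has degree at most $r$ in the membership indicators. A product of $j$ distinct indicators has average $\binom nj/\binom mj$. Hence $H$ is a polynomial in $n$ of degree at most $r$.

By exchangeability and Lagrange interpolation, the conditional mean of $\widehat U(h)$ is
$$\sum_{j=0}^r\omega_jH(jk)=H(1)=\frac1m\sum_ih(s_i).$$
This proves unbiasedness.

The definition of the weights gives
$$|\omega_0|\le1,\qquad|\omega_j|\le\binom rj\Big/k\quad(j\ge1).\tag{4}$$
The $L_{2r}$ norms of $\bar S$ and $jk(\bar S_{(j)}-\bar S)$ are $O(1)$ and $O(\sqrt k)$. Therefore $\|\widehat U(h)\|_2\lesssim1+k^{r/2-1}$. ∎

**Lemma 11 (Every design has a relation).** For $e=1$, every design has a relation $F(X_1,\dots,X_{L+1})$ that is homogeneous of weight $(L+1)!$, where $X_j$ has weight $j$, and satisfies $F(1,\dots,1)\ne0$.

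*Proof.* Write $\tau_j=\sum_vk_vu_v^j$. The only common complex zero of $\tau_1,\dots,\tau_L$ is the origin (Brookner et al., 2014, proof of Proposition 2.6). They are thus a homogeneous system of parameters. A polynomial ring is a free graded module over the algebra generated by such a system, with rank the product of the degrees. Here the rank is $L!$.

Let $N(\tau_1,\dots,\tau_L)$ be the matrix of multiplication by $\tau_{L+1}$ in a homogeneous basis, and set
$$F=\det\{X_{L+1}I-N(X_1,\dots,X_L)\}.$$
This has weight $(L+1)\cdot L!$, and it is a relation by the Cayley–Hamilton theorem.

Suppose $F(1,\dots,1)=0$. Then $\tau_{L+1}-1$ is not invertible in $\mathbb C[u_1,\dots,u_L]/(\tau_1-1,\dots,\tau_L-1)$. So some complex point satisfies $\tau_1=\dots=\tau_{L+1}=1$.

At this point, the signed measure $\sum_vk_v\delta_{u_v}-\delta_1$ has at most $L+1$ atoms and vanishing moments of orders $1,\dots,L+1$. By the Vandermonde determinant, it has no mass away from zero. Some of the $k_v$ then sum to one, which contradicts $k_v\ge2$. ∎

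*Proof of Theorem 3.* For (a), the halves are independent given $P$, so Lemma 10 shows that (1) is unbiased. As a quadratic polynomial in the coefficients of $h$, each summand of (1) has coefficients of $L_2$ norm $O(k^{r-2})$. Hence
$$E\sup_{\mathcal H_r}|\widehat R-R_G|\lesssim k^{r-2}/\sqrt K,$$
which gives the upper bound. The sampling lower bound of Appendix B used only that all folds have at least $k$ units, so it applies here.

For (b), take $D=(L+1)!\le r$ and $F$ from Lemma 11. By (3),
$$F(\partial)\{(M_D+1)^2-M_D^2\}=2F(1,\dots,1)\ne0.$$
The numerator in Lemma 7 is therefore nonzero for at least one of $g_D$ and $g_D+1$. The lower bound on $L^*(r)$ follows from Stirling's formula. ∎

## E Proof of the nonparametric result (Theorem 4)

Constants in this section depend only on $d$ and $\beta$.

*Lower bound.* Take $r=2+\lceil2\log K/\log k\rceil$ and $\eta=1/10$. Let $g(s)=\zeta\cos(\pi rs)$, with $\zeta\asymp r^{-\beta}$ small enough that $g$ lies in the Hölder ball. Lemma 9 gives two admissible populations with separation of order $r^{-2\beta}$.

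Our choices ensure that $k^{2-r}+4^{-k}\le2K^{-2}$. Since $L\le K$, the second bound of Lemma 8 shows that each $K$-cell law has divergence at most $e^{0.08}-1$ from the reference law. The two laws are then within total variation $1/2$. As $r\asymp\log K/\log k$, Le Cam's bound gives the claim.

*Upper bound.* Take $r=\lfloor\log K/(48\log k)\rfloor$. If $r=0$, the claimed rate is bounded below and $\widehat h=0$ suffices. Otherwise use the doubling design for degree $r$.

By Jackson's theorem, the bridge is within $O(r^{-\beta})$, uniformly on the cube, of a polynomial of degree at most $r$. That polynomial is bounded on the cube by a constant $C_0$. Let $\widehat h$ minimize (1) over all polynomials of degree at most $r$ bounded there by $C_0$.

Expand these polynomials in the tensor Chebyshev basis $C_\alpha$, $|\alpha|\le r$. Their coefficient vectors have $\ell_1$ norm $O(r^d)$. Every evaluation point in $\widehat U$ has sup norm at most $3rk$, and at such points $|C_\alpha|\le(6rk)^r$. By (4) and $r\le k$,
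$$|\widehat U(C_\alpha)|\le(12rk)^r\le k^{6r}\le K^{1/8}.$$
Lemma 10 then gives $E\sup|\widehat R-R_G|\lesssim r^{2d}K^{-1/4}$ over this class. Since $r\lesssim\log K$,
$$ER_G(\widehat h)\lesssim r^{-2\beta}+r^{2d}K^{-1/4}\lesssim\Big(\frac{\log k}{\log K}\Big)^{2\beta}.\qquad∎$$
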